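# A Short Convergence Proof for Distributed Risk-Averse Policy Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the convergence theorem of Ma, Dentcheva and Zavlanos for distributed policy gradient with a Conditional Value-at-Risk (CVaR) objective. The setting is theirs: a finite-horizon softmax policy, a bounded and continuously distributed reward whose quantile and CVaR have bounded gradients, and a strongly connected network with bounded delays, bounded gaps between messages, and active weights bounded away from zero. If the gradient errors vanish almost surely and the step sizes vanish but are not summable, then almost surely each robot's CVaR gradient norm has limit inferior zero. The proof rests on one inclusion for the smallest box containing the recent iterates. Taking diameters in this inclusion gives consensus, and minimizing the CVaR over it gives the theorem.**

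## I. Introduction

In this paper, we revisit the problem of a team of mobile sensors learning a common motion policy that guards against rare, low-reward outcomes. In the method of Ma, Dentcheva and Zavlanos [6], each robot averages its policy parameter with delayed copies received from its neighbors, and then moves along the CVaR gradient estimate of Tamar, Glassner and Mannor [11]. Theorem 1 of [6] states that, under regularity, communication and step-size assumptions, every robot's gradient tends to zero along a subsequence if the estimation errors vanish. Our aim is to prove this theorem with less machinery.

Such methods are usually analyzed by following one vector that represents the whole team. The network average serves when the weights are doubly stochastic, as in recent work on convex distributed CVaR optimization [13], or are so in expectation [2]. The weights of [6] are only row stochastic, vary with time and coordinate, and act on outdated values. The proof in [6] therefore follows Pennesi and Paschalidis [8] and uses the agreement vector of Tsitsiklis, Bertsekas and Athans [12]. It imports the existence and geometric convergence of limiting consensus weights, and bounds each robot's distance to the agreement vector. It then sums a second-order expansion over time blocks of growing length, as in [5]. We know of no other published proof of the theorem.

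Here we follow the smallest box containing the recent iterates, and measure progress by the *worst CVaR in the box*. Averaging cannot leave the box, so it cannot lower this value, even for a nonconcave objective. Consequently there is no consensus error to sum. One lemma, proved directly from the update, replaces the limiting weights, the agreement vector and the estimates attached to them. We also derive the required smoothness from the model, whereas the proof in [6] invokes a Hessian bound that is not among its assumptions.

Several ingredients are classical. Moreau [7] used convex hulls as set-valued Lyapunov functions for consensus, and Angeli and Bliman [1] extended this to delays and boxes. Propagating a lower bound along communication paths is the standard way to show that such sets contract [3]. Worst values of a function have served as Lyapunov functions across agents in convex synchronization problems [14], and across recent iterates in line search [4]. What we have not found elsewhere is a box inclusion that retains the signs of the gradient steps, so that it proves nonconcave ascent as well as consensus.

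## II. Problem Formulation

We use the model of [6]. Robots $i\in\mathcal N=\{1,\dots,N\}$ move on a planar grid at times $k=0,\dots,K$. A robot at $x_k$ selects $u_k$ from a finite set $\mathcal U$, moves to $x_k+u_k$, and earns a random reward $R_k$. There are $M$ sources, with possibly random positions $m_k^j$. The signal of source $j$ at position $x$ is

$$
s_k^j(x)=\frac{w_k^j}{2\pi\det(\Sigma^j)^{1/2}}\,e^{-(x-m_k^j)^\top(\Sigma^j)^{-1}(x-m_k^j)/2},\tag{1}
$$

with given scale factors $w_k^j$ and covariances $\Sigma^j$. All we need from (1) is that $s_k=(s_k^1,\dots,s_k^M)$ is uniformly bounded.

## III. Risk-Averse Markov Decision Process

A trajectory records the positions, signals, actions and rewards of one episode. Its total reward is $Z=\sum_{k=0}^K R_k$. A parameter $\theta\in\mathbb R^M$ affects the trajectory only through the choice of actions, and $\mathbb E_\theta$ denotes the corresponding expectation.

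### A. Policy Gradient Approach

Actions are drawn from the softmax policy

$$
\mu_\theta(u\mid x_k)=\frac{\exp(\theta^\top s_k(x_k+u))}{\sum_{u'\in\mathcal U}\exp(\theta^\top s_k(x_k+u'))}.\tag{2}
$$

Since $\mu_0$ is uniform, every bounded function $Y$ of the trajectory satisfies

$$
\mathbb E_\theta[Y]=\mathbb E_0[Y\Lambda_\theta],\qquad \Lambda_\theta=\prod_{k=0}^K|\mathcal U|\,\mu_\theta(u_k\mid x_k).\tag{3}
$$

The first and second $\theta$-derivatives of (2) are polynomials in the action probabilities and the signals. Hence $\nabla\Lambda_\theta$ is bounded and Lipschitz in $\theta$, uniformly over trajectories.

### B. Risk-Averse Policy Gradient

Fix $\beta\in(0,1)$. The Value-at-Risk and the CVaR are

$$
\alpha_\beta(\theta)=\min\{z:\Pr\nolimits_\theta(Z\le z)\ge\beta\},\qquad
\phi_\beta(\theta)=\mathbb E_\theta[Z\mid Z\le\alpha_\beta(\theta)].
$$

We use the first two of the four regularity assumptions in [6].

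**Assumption 1:** For every $\theta$, the law of $Z$ is continuous and supported in $[-b,b]$.

**Assumption 2:** The partial derivatives of $\alpha_\beta$ and $\phi_\beta$ exist and are bounded on $\mathbb R^M$.

Smoothness follows from the variational formula for CVaR [9] by an envelope argument (cf. [10]), which also recovers the gradient formula of [11].

**Proposition 1:** Under Assumptions 1 and 2, $|\phi_\beta|\le b$, and $\nabla\phi_\beta$ is bounded and Lipschitz.

*Proof:* Only the Lipschitz property is not immediate. Put
$$
F(a,\theta)=a-\beta^{-1}\mathbb E_\theta[(a-Z)_+].
$$
The event $\{Z\le\alpha_\beta(\theta)\}$ has probability $\beta$, and $(a-Z)_+\ge(a-Z)\mathbf 1_{Z\le\alpha_\beta(\theta)}$. Thus $F(a,\theta)\le\phi_\beta(\theta)$, with equality at $a=\alpha_\beta(\theta)$. The function $\phi_\beta(\cdot)-F(\alpha_\beta(\theta),\cdot)$ is therefore minimized at $\theta$, and its partial derivatives vanish there. By (3),

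$$
\nabla\phi_\beta(\theta)=-\beta^{-1}\mathbb E_0\big[(\alpha_\beta(\theta)-Z)_+\,\nabla\Lambda_\theta\big].\tag{4}
$$

Assumption 2 makes $\alpha_\beta$ Lipschitz. So both factors inside the expectation are uniformly bounded and Lipschitz in $\theta$, and so is their product. ■

The robots estimate (4) by Monte Carlo, using an empirical quantile for $\alpha_\beta(\theta)$ [6], [11]. The form of the estimator plays no role below.

## IV. Distributed Risk-Averse Policy Gradient

The robots communicate along the arcs of a directed graph $\mathcal G=(\mathcal N,\mathcal E)$. Let $T^{ij}$ be the set of iterations at which robot $i$ receives a message from robot $j\ne i$. For $l\in T^{ij}$, let $t^{ij}(l)$ be the iteration at which that message was sent. In all other cases, including $j=i$, set $t^{ij}(l)=l$. Robot $i$ computes an estimate $\Delta_l^i$ of $\nabla\phi_\beta(\theta_l^i)$ and updates

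$$
\theta_{l+1}^i=\sum_{j=1}^N A_l^{ij}\theta^j_{t^{ij}(l)}+\epsilon_l\Delta_l^i.\tag{5}
$$

The matrices $A_l^{ij}$ are diagonal and nonnegative, with $\sum_jA_l^{ij}=\mathbf I$. For $j\ne i$ and $l\notin T^{ij}$, we have $A_l^{ij}=0$.

**Assumption 3:** There are $\gamma\in(0,1]$ and positive integers $B,B_0$ such that:

1. $\mathcal G$ is strongly connected.
2. $A_l^{ii}\ge\gamma\mathbf I$ for all $l$, and $A_l^{ij}\ge\gamma\mathbf I$ for $l\in T^{ij}$.
3. On each arc, messages are sent at intervals of at most $B$ iterations.
4. $l-B_0\le t^{ij}(l)\le l$.

This is Assumption 5 of [6]; enlarging $B$ and $B_0$ to positive integers loses nothing. The restriction to $l\in T^{ij}$ in item 2 is implicit there, since the weight is zero at other times.

A *box* is a product of $M$ compact intervals. Write $\operatorname{box}S$ for the smallest box containing $S$, and define

$$
\begin{aligned}
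L&=N(B+B_0+1),\qquad \rho=\gamma^L,\qquad \sigma_l=\epsilon_l+\dots+\epsilon_{l+L-1},\\
Q_l&=\operatorname{box}\{\theta_n^i:\ i\in\mathcal N,\ l-B_0\le n\le l\},\\
H_l&=\operatorname{box}\big(\{0\}\cup\{\Delta_n^i:\ i\in\mathcal N,\ l\le n<l+L\}\big).
\end{aligned}
$$

Sums of sets are Minkowski sums. Fix $l_0\ge B_0$ by which every arc has carried a message. The following lemma says that, over $L$ iterations, the box shrinks toward any chosen robot, up to a displacement along the gradient estimates.

**Lemma 1:** Under Assumption 3, with nonnegative step sizes, every $r\in\mathcal N$ and $l\ge l_0$ satisfy

$$
Q_{l+L}\subseteq(1-\rho)Q_l+\rho\,\theta_{l+1}^r+\sigma_lH_l.\tag{6}
$$

*Proof:* Both sides are boxes and (5) acts coordinatewise, so we may take $M=1$. By symmetry under a change of sign, it suffices to compare lower endpoints. Let $q=\min Q_l$ and $\eta=-\min H_l\ge0$, and put

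$$
v_n^i=\theta_n^i-q+\eta\sum_{l\le\tau<n}\epsilon_\tau,\qquad l-B_0\le n\le l+L.
$$

For $l\le n<l+L$ we have $\Delta_n^i+\eta\ge0$ and $t^{ij}(n)\le n$, so (5) gives

$$
v_{n+1}^i\ge\sum_jA_n^{ij}v^j_{t^{ij}(n)}.
$$

The $v_n^i$ are nonnegative for $n\le l$, and hence for all $n$ by induction. We may therefore keep a single term of the sum:

$$
v_{n+1}^i\ge\gamma v_n^i,\qquad\text{and}\qquad v_{n+1}^i\ge\gamma v^j_{t^{ij}(n)}\quad\text{if }n\in T^{ij}.\tag{7}
$$

Now fix $i$ and $n\in[l+L-B_0,\,l+L]$. Start at robot $r$ at time $l+1$ and follow a path of at most $N-1$ arcs to $i$, waiting at each robot for its next message along the path. Each arc takes at most $B+B_0+1$ iterations, so we reach $i$ by time $n$, and we wait there until $n$. Each unit of waiting and each message advances time and costs one factor $\gamma$ in (7). There are at most $L$ such moves, so

$$
v_n^i\ge\rho\,v_{l+1}^r\ge\rho(\theta_{l+1}^r-q).
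$$

It follows that $\theta_n^i\ge(1-\rho)q+\rho\theta_{l+1}^r-\sigma_l\eta$, which is the lower endpoint of the right side of (6). ■

**Assumption 4:** The step sizes satisfy $\epsilon_l\ge0$, $\epsilon_l\to0$ and $\sum_l\epsilon_l=\infty$.

This is weaker than Assumption 6 of [6], which requires square summability.

**Theorem 1:** In the model of Sections II and III, let Assumptions 1–4 hold. Suppose, as in [6], that

$$
\Delta_l^i-\nabla\phi_\beta(\theta_l^i)\to0\quad\text{w.p. 1, for all }i\in\mathcal N.\tag{8}
$$

Then, with probability 1, the iterates (5) satisfy $\max_{i,j}\|\theta_l^i-\theta_l^j\|\to0$ and

$$
\liminf_{l\to\infty}\|\nabla\phi_\beta(\theta_l^i)\|=0\quad\text{for all }i\in\mathcal N.\tag{9}
$$

*Proof:* Fix a sample path on which (8) holds; the rest of the argument is deterministic. Fix a robot $r$ and write $g_l=\nabla\phi_\beta(\theta_l^r)$. By Proposition 1 and (8), the vectors $g_l$ and the boxes $H_l$ are bounded uniformly in $l$. Also, $\epsilon_l\le\sigma_l\to0$.

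*Consensus.* Let $d_l=\operatorname{diam}Q_l$. Taking diameters in (6) gives $d_{l+L}\le(1-\rho)d_l+o(1)$. Hence $d_l\to0$, which is the first claim.

Consecutive boxes intersect, because $B_0\ge1$. Thus $Q_l,\dots,Q_{l+L}$ lie in the closed ball $D_l$ with center $\theta_l^r$ and radius $d_l+\dots+d_{l+L}\to0$. Proposition 1 and (8) give, uniformly,

$$
\nabla\phi_\beta=g_l+o(1)\ \text{ on }D_l,\qquad
\Delta_n^i=g_l+o(1)\ \text{ for }i\in\mathcal N,\ l\le n<l+L.\tag{10}
$$

In particular, each coordinate of any $h\in H_l$ is within $o(1)$ of the interval between $0$ and the same coordinate of $g_l$. Therefore

$$
\min_{h\in H_l}g_l^\top h\ge-o(1).\tag{11}
$$

*Ascent.* Let $V_l=\min_{Q_l}\phi_\beta$, and choose $y\in Q_{l+L}$ with $\phi_\beta(y)=V_{l+L}$. By (5), $\theta_{l+1}^r\in Q_l+\epsilon_l\Delta_l^r$. Since $Q_l$ is convex, (6) yields

$$
y=y'+\rho\epsilon_l\Delta_l^r+\sigma_lh\qquad\text{for some }y'\in Q_l,\ h\in H_l.
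$$

The segment from $y'$ to $y$ lies in $D_l$. By the mean value theorem, (10) and (11),

$$
\begin{aligned}
V_{l+L}-V_l&\ge\phi_\beta(y)-\phi_\beta(y')\\
&=(g_l+o(1))^\top(\rho\epsilon_l\Delta_l^r+\sigma_lh)\\
&\ge\rho\epsilon_l\|g_l\|^2-o(1)\,\sigma_l.
\end{aligned}\tag{12}
$$

Sum (12) over $l_0\le l\le n$, and let $S_n=\sum_{l=l_0}^n\epsilon_l\to\infty$. The left side telescopes to at most $2bL$. Since $\sum_{l=l_0}^n\sigma_l\le LS_{n+L}=LS_n+o(1)$, the error terms sum to $o(S_n)$. We conclude that

$$
\frac1{S_n}\sum_{l=l_0}^n\epsilon_l\|g_l\|^2\to0.\tag{13}
$$

This is a weighted average of the $\|g_l\|^2$ with total weight $S_n\to\infty$, so $\liminf_l\|g_l\|=0$. As $r$ was arbitrary, (9) follows. ■

The hypotheses of Theorem 1 of [6] imply those above, and (9) is its conclusion, so that theorem is obtained in full. The stronger averaged statement (13) comes at no extra cost. Like the original statement, (9) concerns stationarity and does not assert that the parameters converge to a local maximum.

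The CVaR enters only through Proposition 1. The argument therefore applies unchanged to any bounded objective whose gradient is bounded and uniformly continuous.

## V. Conclusions

We proved the convergence theorem of [6] from the single inclusion (6), using no external result on consensus or stochastic approximation. The diameter of the box of recent iterates gives agreement, and the worst CVaR in the box gives ascent. The argument is pathwise and uses only a first-order expansion of the objective. It needs neither limiting consensus weights nor square-summable step sizes.
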